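# The Discount Tail Sets the Worst-Case Rate of Infinite-Horizon Policy Iteration under Time Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yu and Zhang proved that the policy iteration algorithm (PIA) for entropy-regularized time-inconsistent drift control converges exponentially on an infinite horizon, provided the discount function $\delta$ decays at a large exponential rate. We study how far this extends within their class of models: bounded smooth coefficients, uniformly nondegenerate noise, and rewards that may depend on the initial state. Let $\delta$ be nonincreasing and integrable, and put $\omega(\epsilon)=\int_0^\infty\delta(s)(1\wedge\epsilon\sqrt s)\,ds$. If $\int_0^\infty\delta(s)\sqrt{\ln(e+s)}\,ds<\infty$, and the temperature is high or discounting is strong, the error after $n$ steps is $O(\omega(q^n))$ with $q<1$. One fixed model has error of exact order $\omega(\kappa^n)$, and both $q$ and $\kappa$ are inversely proportional to the temperature. Hence strong discounting gives exponential convergence in all models if and only if $\delta$ has a finite moment of some positive order. The square root of the logarithm cannot be replaced by a smaller power: if $\sqrt{\ln L}\int_L^\infty\delta\to\infty$, then at every temperature the PIA can oscillate forever and equilibria need not be unique. Our examples use dependence on the initial state. Without that dependence, the upper bound needs no logarithmic moment.

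## 1 Introduction

Policy iteration [6] solves a control problem by repeatedly evaluating the current policy and replacing it with the greedy response to that evaluation. For entropy-regularized control of diffusions [17], convergence of the policy iteration algorithm (PIA) was established by Huang et al. [7], Tran et al. [15] and Ma et al. [13]. The last paper obtains a doubly exponential rate for drift control, on a finite horizon or with a large discount rate.

Under time inconsistency, the algorithm searches for an equilibrium among the agent's successive selves. Huang, Yu and Zhang [8] proved exponential convergence for drift control on a finite horizon. On an infinite horizon they reach the same conclusion if $\delta(s)\le C_\delta e^{-\rho s}$ with $\rho$ large [8, Proposition 4.8]. Cao and Wang [4] proved a discrete-time counterpart for mixtures of small geometric discount factors, and found a cycling example under weak discounting.

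These are the strongest infinite-horizon results we know of. Neither covers the generalized hyperbolic discounts $(1+\rho s)^{-\gamma}$ of [12], a standard model of present bias. Wang et al. [18] do treat integrable discounts, but by Schauder's theorem, which yields an equilibrium without uniqueness or convergence of the PIA.

In this paper we keep the models of [8] and ask which discount functions permit convergence, and at what speed. The answer is expressed through

$$\omega(\epsilon):=\int_0^\infty\delta(s)(1\wedge\epsilon\sqrt s)\,ds,\qquad \Lambda:=\int_0^\infty\delta(s)\nu(s)\,ds,\qquad \nu(s):=\sqrt{\ln(e+s)}.\tag{1.1}$$

A drift error of size $\epsilon$ becomes visible against the noise after a time $\epsilon^{-2}$. An agent facing an irreversible choice may care about such remote dates, and $\omega(\epsilon)$ measures how much. With $\lambda$ the temperature, we prove three results.

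1. If $\Lambda(1+\Lambda)/\lambda$ is small, the error is $O(\omega(q^n))$, where $q$ is a constant multiple of this ratio (Theorem 4.1). If the reward does not depend on the initial state, $\nu$ may be replaced by $1$.
2. In one fixed model the error has exact order $\omega(\kappa^n)$ whenever $\kappa:=(3\lambda)^{-1}\int_0^\infty\delta(s)e^{-s/2}ds<1$. When $\kappa>1$, the PIA can fail to converge (Theorem 5.1).
3. If $\sqrt{\ln L}\int_L^\infty\delta\to\infty$, no temperature guarantees convergence or uniqueness (Theorem 6.1).

At high temperature, the worst-case error therefore lies between the following orders for $\theta=\kappa$ and $\theta=q$.

| Order of $\delta(s)$ as $s\to\infty$ | Error after $n$ steps |
|---|---|
| $s^{-\gamma}$ with $\gamma>3/2$, or smaller | $\theta^n$ |
| $s^{-3/2}$ | $n\theta^n$ |
| $s^{-\gamma}$ with $1<\gamma<3/2$ | $\theta^{2(\gamma-1)n}$ |
| $s^{-1}(\ln s)^{-p}$ with $p>3/2$ | $n^{1-p}$ |
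| $s^{-1}(\ln s)^{-p}$ with $1<p<3/2$ | need not tend to $0$ |

Like [8] and [13], we start from the Bismut–Elworthy–Li formula. The argument of [8] then contracts gradients in weighted supremum norms. For heavy tails the iteration is not even Lipschitz in the supremum norm (Remark 5.4). We instead measure errors in mean square along paths, over time windows that grow geometrically with $n$. Martingale orthogonality bounds the total influence of many selves on one future reward. If each self has her own reward, orthogonality is lost, and we show that the price is the factor $\nu$.

Section 2 sets up the problem and Section 3 proves the main estimate. Sections 4, 5 and 6 contain the three results, and Remark 6.2 lists what remains open.

### 1.1 Notation

We write $\|\cdot\|_\infty$ for the supremum norm, $\nabla$ for the gradient in $x$, and $C_b$ for the bounded continuous maps $[0,\infty)\times\mathbb R^d\to\mathbb R^d$. The relation $a_n\asymp b_n$ means that the ratio stays between two positive constants. We put

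$$\bar\delta(L):=\int_L^\infty\delta(s)\,ds,\qquad D:=\int_0^\infty\delta(s)(s\wedge1)^{-1/2}ds.$$

The function $\omega$ is increasing and concave, with $\omega(0+)=0$. In particular, $\omega(a\epsilon)\ge a\,\omega(\epsilon)$ for $a\in[0,1]$.

## 2 Problem Formulation

A *discount function* is a continuous, positive, nonincreasing, integrable $\delta$ on $[0,\infty)$ with $\delta(0)=1$. Let $\mathbb A$ be a Euclidean action set of finite positive volume. A policy $\pi$ assigns a density on $\mathbb A$ to each $(t,x)$. A tilde denotes averaging over the action, and $\mathcal H$ is Shannon entropy. The state and the auxiliary value function are

$$dX_s=\tilde b(s,X_s,\pi(s,X_s))\,ds+\sigma(s,X_s)\,dW_s,\tag{2.1}$$

$$V^\pi(\tau,t,y,x):=\mathbb E_{t,x}\int_t^\infty\delta(s-\tau)\big[\tilde r(y,s,X_s,\pi(s,X_s))+\lambda\mathcal H(\pi(s,X_s))\big]ds,\qquad \tau\le t.$$

The self at $(t,x)$ receives $J^\pi(t,x):=V^\pi(t,t,x,x)$. A *model* is a tuple $(d,\mathbb A,b,\sigma,r)$ satisfying the following condition, which is [8, Assumption 2(i)].

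**Assumption 1.** For all $a$ and $y$, the functions $b(\cdot,\cdot,a)$, $r(y,\cdot,\cdot,a)$, $r_y(y,\cdot,\cdot,a)$ and $\sigma$ are $C^{1,2}$ in $(t,x)$, and they and these derivatives are bounded by $C_0$. The functions $r,r_t,r_x,r_y$ are continuous in $(y,t,x)$, and $\sigma\sigma^\top\ge C_0^{-1}I_d$.

As in [8], a Borel policy is *admissible* if:

- it is right-continuous in $t$ and continuous in $x$;
- (2.1) has a unique strong solution;
- the discounted reward and entropy are absolutely integrable;
- the supremum of $\pi(1+|\ln\pi|)$ along the path, over a short initial interval, is $\mathbb P\otimes da$-integrable.

An admissible $\pi$ is an *equilibrium* if $\limsup_{\epsilon\downarrow0}\epsilon^{-1}(J^{\pi_\epsilon}-J^\pi)(t,x)\le0$ for all $(t,x)$, whenever $\pi_\epsilon$ follows an admissible $\pi_0$ before $t+\epsilon$ and $\pi$ afterwards.

### 2.1 Policy Iteration Algorithm

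Let $\Gamma(t,x,z)$ be the density proportional to $\exp\{[b(t,x,a)\cdot z+r(x,t,x,a)]/\lambda\}$. For $Z\in C_b$ put $\pi^Z(t,x):=\Gamma(t,x,Z(t,x))$ and $V^Z:=V^{\pi^Z}$. This policy is continuous and bounded above and away from zero. It is admissible, because bounded measurable drift and Lipschitz nondegenerate $\sigma$ give a unique strong solution [16]. The PIA of [8] is

$$\pi^{n+1}=\pi^{Z^n},\quad V^{n+1}=V^{Z^n},\quad Z^{n+1}=\mathcal TZ^n,\qquad (\mathcal TZ)(t,x):=V^Z_x(t,t,x,x).$$

In our examples $Z^0=(\zeta(t),0,\dots,0)$ with $\zeta$ smooth and bounded. This comes from the guess $V^0=\zeta(t)\sin(x_1-y_1)$, which meets the requirements of [8].

Let $H(t,x,z)$ be $\lambda$ times the logarithm of the average over $\mathbb A$ of the exponential above. The drift under $\pi^Z$ is $\beta^Z=H_z(\cdot,\cdot,Z)$. Up to the constant $\lambda\ln|\mathbb A|$, the running payoff is

$$g^Z_{y,s}(x):=(H-z\cdot H_z)(s,x,z)+\tilde r(y,s,x,\Gamma(s,x,z))-\tilde r(x,s,x,\Gamma(s,x,z)),\qquad z=Z(s,x).$$

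We have $|H(s,x,0)|\le C_0$ and $|H_z|\le C_0$. The $z$-derivative of a $\Gamma$-average is $\lambda^{-1}$ times a covariance with $b$, so $0\le H_{zz}\le C_0^2I_d/\lambda$. Also $\partial_z(H-z\cdot H_z)=-H_{zz}z$. With $\mathsf e:=|Z'-Z|/\lambda$, it follows that, pointwise,

$$|g^Z|\le3C_0+\min\{2C_0|Z|,\ C_0^2|Z|^2/\lambda\},\tag{2.2}$$

$$|\beta^{Z'}-\beta^Z|\le C\mathsf e,\qquad |g^{Z'}_{y,s}-g^Z_{y,s}|(x)\le C\big(|Z|+|Z'|+1\wedge|x-y|\big)\mathsf e.\tag{2.3}$$

## 3 A Square-Function Estimate

In this section $C$ depends only on $d$ and $C_0$. A *drift* is a Borel function $\beta$ with $|\beta|\le C_0$. We write $P^\beta_{t,s}$ and $\mathbb E^\beta_{t,x}$ for the transition operators and expectations of $dX=\beta\,ds+\sigma\,dW$, and omit $\beta$ when it is clear.

We use the following standard facts for bounded Borel $f$. By interior $W^{1,2}_p$ estimates, Sobolev embedding and scaling [11],

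$$\|\nabla P_{t,s}f\|_\infty\le C_1((s-t)\wedge1)^{-1/2}\|f\|_\infty,\qquad C_1=C_1(d,C_0).\tag{3.1}$$

Moreover, on $\{t\le s-\eta\}$ the function $\nabla P_{t,s}f(x)$ has a modulus of continuity in $(t,x)$ depending only on $d,C_0,\eta,\|f\|_\infty$. The generator can be written in divergence form with bounded coefficients, so the transition density is at most $C$ when $s-t\ge1$ [1]. The Itô–Krylov formula [10] gives

$$P^{\beta'}_{t,s}f-P^\beta_{t,s}f=\int_t^sP^\beta_{t,l}\big((\beta'-\beta)\cdot\nabla P^{\beta'}_{l,s}f\big)\,dl.\tag{3.2}$$

Girsanov's theorem and Pinsker's inequality give

$$|P^{\beta'}_{t,s}f-P^\beta_{t,s}f|(x)\le C\|f\|_\infty\Big(\mathbb E^\beta_{t,x}\int_t^s|\beta'-\beta|^2(l,X_l)\,dl\Big)^{1/2}.\tag{3.3}$$

**Lemma 3.1.** For $0<s-t\le2$, we have $|\nabla P_{t,s}f|\le C(s-t)^{-1/2}(P_{t,s}|f|^{3/2})^{2/3}$.

*Proof.* For zero drift, the Bismut–Elworthy–Li weight [5, 13] has $L^5$ norm at most $C(s-t)^{-1/2}$. So the bound holds for $P^0$ with exponent $5/4$ in place of $3/2$. Start the driftless process $X^0$ at $(t,x)$ and put $a(l):=\|\nabla P^\beta_{l,s}f(X^0_l)\|_{L^{5/4}}$, which is integrable by (3.1). By (3.2),

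$$a(l)\le C(s-l)^{-1/2}\|f(X^0_s)\|_{L^{5/4}}+C\int_l^s(l'-l)^{-1/2}a(l')\,dl'.$$

The singular Gronwall inequality gives $a(t)\le C(s-t)^{-1/2}\|f(X_s^0)\|_{L^{5/4}}$. Conclude by Hölder's inequality, since the Girsanov density is bounded in $L^6$. ∎

**Lemma 3.2.** (i) $\mathcal T$ maps $C_b$ into itself, and $\|\mathcal TZ\|_\infty\le C_1D\|g^Z\|_\infty$. On each ball of $C_b$, it is continuous for locally uniform convergence and has equicontinuous image.

(ii) If $\mathcal TZ=Z$, then $\pi^Z$ is an equilibrium.

*Proof.* (i) The bound follows from (3.1) and

$$V^Z_x(\tau,t,y,x)=\int_t^\infty\delta(s-\tau)\,\nabla P^{\beta^Z}_{t,s}g^Z_{y,s}(x)\,ds.$$

For $Z$ in a ball, the parts with $s-t$ near $0$ or near $\infty$ are uniformly small. The rest is equicontinuous in all variables, since $g^Z$ is Lipschitz in $y$. If $Z_k\to Z$ locally uniformly within a ball, (3.3) and dominated convergence give $V^{Z_k}\to V^Z$ pointwise. By equicontinuity, the gradients converge locally uniformly.

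(ii) Fix $(t,x)$. For a density $\varpi$ put

$$\Psi(s,x',\varpi):=\tilde b(s,x',\varpi)\cdot V^Z_x(t,s,x,x')+\delta(s-t)[\tilde r(x,s,x',\varpi)+\lambda\mathcal H(\varpi)].$$

The function $V^Z(t,\cdot,x,\cdot)$ solves its linear equation in $W^{1,2}_{p,\rm loc}$. The Itô–Krylov formula along the path driven by $\pi_0$ gives

$$(J^{\pi_\epsilon}-J^{\pi^Z})(t,x)=\mathbb E\int_t^{t+\epsilon}\big[\Psi(s,X_s,\pi_0(s,X_s))-\Psi(s,X_s,\pi^Z(s,X_s))\big]ds.$$

Divide by $\epsilon$. By admissibility and dominated convergence, the limit is the integrand at $(t,x)$. It is nonpositive, because $\Gamma(t,x,\mathcal TZ(t,x))$ maximizes $\Psi(t,x,\cdot)$. ∎

We measure errors in the *window norms*

$$\|h\|_{L,\beta}^2:=\sup_{t,x}\ \mathbb E^\beta_{t,x}\int_t^{t+L}|h(l,X_l)|^2dl.$$

By the Markov property,

$$\|h\|_{L',\beta}^2\le\lceil L'/L\rceil\,\|h\|^2_{L,\beta}.\tag{3.4}$$

The next lemma is a simple form of the invariance of BMO under changes of measure [9].

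**Lemma 3.3.** There is $c_1=c_1(d,C_0)>0$ such that $\|\beta'-\beta\|_{L,\beta}\le c_1$ implies $\|h\|_{L,\beta'}\le2\|h\|_{L,\beta}$ for every bounded Borel $h$.

*Proof.* Let $a,a'$ be the two squared norms, and let $A=\int_t^{t+L}|h(l,X_l)|^2dl$. The Markov property gives $\mathbb E^\beta A^2\le2a^2$ and $\mathbb E^{\beta'}A^2\le2a'^2$. Let $\mathfrak h$ be the $L^2$ distance between the square roots of the densities of the two path laws on $[t,t+L]$. Its square is at most the relative entropy, so $\mathfrak h\le1/6$ for small $c_1$. By Cauchy–Schwarz,

$$|\mathbb E^{\beta'}A-\mathbb E^\beta A|\le\mathfrak h\,(2\mathbb E^\beta A^2+2\mathbb E^{\beta'}A^2)^{1/2}\le(a+a')/3.$$

Taking the supremum over starting points gives $a'\le2a$. ∎

Fix a terminal time $s$, a drift $\beta$, a bounded Borel vector field $\alpha$, and bounded, jointly Borel families $f_y(x)$, $k_y(x)$. Define

$$\begin{aligned}w_y(t,x)&:=P_{t,s}k_y(x)+\int_t^sP_{t,l}(\alpha\cdot\nabla P_{l,s}f_y)(x)\,dl\\&=\mathbb E_{t,x}\Big[k_y(X_s)+f_y(X_s)\int_t^s(\sigma^{-1}\alpha)(l,X_l)\cdot dW_l\Big].\end{aligned}\tag{3.5}$$

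The two expressions agree by Itô's isometry.

Given two drifts $\beta,\beta'$ and two families $f,f'$, put $\alpha=\beta'-\beta$ and $k=f'-f$. Let $w^\theta$ be (3.5) with $\beta^\theta=\beta+\theta\alpha$ and $f+\theta k$ in place of $\beta$ and $f$. Differentiating the Girsanov density in $\theta$ yields

$$P^{\beta'}_{t,s}f'_y-P^\beta_{t,s}f_y=\int_0^1w^\theta_y(t,\cdot)\,d\theta.\tag{3.6}$$

Below, $\nabla w_y$ is always computed with $y$ frozen.

**Proposition 3.4.** Let $|f_y|\le1$ and $|k_y|\le h$, where $h$ is a bounded Borel function.

(i) For $0<s-t\le2$, with norms taken under $\mathbb P_{t,x}$,

$$|\nabla w_y(t,x)|\le\frac{C\|k_y(X_s)\|_{L^{3/2}}}{\sqrt{s-t}}+C\int_t^s\frac{\|\alpha(l,X_l)\|_{L^2}}{\sqrt{(l-t)(s-l)}}\,dl.$$

(ii) For $\ell:=s-t_*\ge2$,

$$\mathbb E_{t_*,x}\int_{t_*}^{s-2}|\nabla w_{X_t}(t,X_t)|^2dt\le C\nu(\ell)^2\,\mathbb E_{t_*,x}\Big[h(X_s)^2+\int_{t_*}^s|\alpha(l,X_l)|^2dl\Big].$$

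If the families do not depend on $y$, then (ii) holds with $\nu\equiv1$.

### 3.1 Proof of Proposition 3.4

Part (i) follows from Lemma 3.1 and (3.1). For (ii), fix $v\in[0,1)$ and put $t_i=t_*+v+i$. Let $m$ be the largest index with $t_m\le s-1$. Write $\xi=X_s$, $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$, and

$$o_i(Y):=\big(\mathbb E_i|\mathbb E_{i+1}Y-\mathbb E_iY|^{3/2}\big)^{2/3}.$$

For a family $\varphi_y$, let $\varphi_i$ be its member with $y=X_{t_i}$. Sums run over $0\le i<m$.

**Step 1: A substitute for orthogonality.** We claim that, for $|\varphi_y|\le1$ and every $\zeta\in L^2$,

$$\sum_i\mathbb E\,o_i(\zeta\varphi_i(\xi))^2\le C\nu(\ell)^2\,\mathbb E\zeta^2.\tag{3.7}$$

If $\varphi$ does not depend on $y$, this holds with $\nu\equiv1$ by orthogonality of martingale increments.

In general, let $\hat\varphi_i$ be $\varphi_i$ restricted to the ball of radius $\ell^3$ about $X_{t_i}$. By Chebyshev's inequality, $\xi$ lies outside this ball with conditional probability at most $C\ell^{-4}$. Hölder's inequality then gives

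$$o_i\big(\zeta(\varphi_i-\hat\varphi_i)(\xi)\big)^2\le C\ell^{-4/3}\,\mathbb E_i\zeta^2.$$

As $m\le\ell$, these terms contribute at most $C\mathbb E\zeta^2$.

It remains to bound $\Sigma:=\sum_i\mathbb Ed_i^2$, where $d_i:=(\mathbb E_{i+1}-\mathbb E_i)[\zeta\hat\varphi_i(\xi)]$. Consider the $\mathcal F_{t_m}$-measurable random function $F:=\sum_id_i\hat\varphi_i$. Since $d_i$ is $\mathcal F_{t_{i+1}}$-measurable and $\mathbb E_id_i=0$,

$$\Sigma=\mathbb E[\zeta F(\xi)].$$

The terms of $F$ are martingale differences in $L^p(\mathbb R^d)$. For $p\ge2$, square-integrable martingale differences $Y_i$ in this space satisfy $\mathbb E\|\sum Y_i\|_p^2\le(p-1)\sum\mathbb E\|Y_i\|_p^2$ [14, Section 2]. Given $\mathcal F_{t_m}$, the variable $\xi$ has density at most $C$. Therefore

$$\mathbb EF(\xi)^2\le\mathbb E\big(\mathbb E_m|F(\xi)|^p\big)^{2/p}\le C\,\mathbb E\|F\|_p^2\le Cp\,\ell^{6d/p}\,\Sigma.$$

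Take $p=2+\ln\ell$. Cauchy–Schwarz gives $\Sigma^2\le C\nu(\ell)^2\Sigma\,\mathbb E\zeta^2$, which proves (3.7).

**Step 2: Apply it to (3.5).** Put $I_t=\int_{t_*}^t\sigma^{-1}\alpha\cdot dW$ and $Y_i=k_i(\xi)+f_i(\xi)(I_s-I_{t_{i+1}})$. Then $w_i(t_{i+1},X_{t_{i+1}})=\mathbb E_{i+1}Y_i$, and

$$o_i(Y_i)\le o_i(k_i(\xi))+o_i(I_sf_i(\xi))+|I_{t_i}|\,o_i(f_i(\xi))+2\big(\mathbb E_i|I_{t_{i+1}}-I_{t_i}|^2\big)^{1/2}.$$

The first term is covered by (3.7) with $\zeta=h(\xi)$ and $\varphi=k/h$. The second is covered by (3.7) with $\zeta=I_s$, and the last by Itô's isometry.

For the third, use (3.7) with $\zeta=1_A$ and $A\in\mathcal F_{t_j}$. This gives $\mathbb E_j\sum_{i\ge j}o_i(f_i(\xi))^2\le C\nu(\ell)^2$. Put $I^*_i=\max_{j\le i}I_{t_j}^2$ and $I^*_{-1}=0$. By Doob's inequality,

$$\mathbb E\sum_iI_{t_i}^2\,o_i(f_i(\xi))^2\le\mathbb E\sum_j(I_j^*-I_{j-1}^*)\sum_{i\ge j}o_i(f_i(\xi))^2\le C\nu(\ell)^2\,\mathbb EI_s^2.$$

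Thus $\sum_i\mathbb E\,o_i(Y_i)^2$ is bounded by the right side of (ii).

**Step 3: Return to gradients.** For $t\le s-2$,

$$w_y(t,\cdot)=P_{t,t+1}w_y(t+1,\cdot)+\int_t^{t+1}P_{t,l}(\alpha\cdot\nabla P_{l,s}f_y)\,dl.$$

Subtract the conditional mean from $w_y(t+1,\cdot)$, which does not change the gradient. Lemma 3.1 and (3.1) give

$$|\nabla w_i(t_i,X_{t_i})|^2\le C\,o_i(Y_i)^2+C\int_{t_i}^{t_i+1}(l-t_i)^{-1/2}\,\mathbb E_i|\alpha(l,X_l)|^2dl.$$

Take expectations, sum over $i$ and integrate over $v$. ∎

## 4 The Convergence of the PIA

**Theorem 4.1.** Consider any model, and let $K_0\ge1$. Define $\Lambda$ by (1.1), where $\nu$ may be replaced by $1$ if $r$ does not depend on $y$. There is $C_*=C_*(d,C_0,K_0)$ with the following property. If

$$q:=C_*\Lambda(1+\Lambda)/\lambda<1,$$

then $\mathcal T$ has a fixed point $Z^*$ such that, for every $Z^0\in C_b$ with $\|Z^0\|_\infty\le K_0$,

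$$\|Z^n-Z^*\|_\infty+\|V^n-V^{Z^*}\|_\infty+\|\pi^n-\pi^{Z^*}\|_\infty\le C'\omega(q^n),\qquad n\ge1,$$

where $C'$ does not depend on $n$. The policy $\pi^{Z^*}$ is an equilibrium, and no other fixed point has norm at most $K_0$.

### 4.1 Proof of Theorem 4.1

Here $C$ depends only on $d,C_0,K_0$. Put $q_0=\Lambda(1+\Lambda)/\lambda$, which is as small as we wish when $C_*$ is large. Since $0\le\delta\le1$, we have $\int_0^1\delta(s)s^{-1/2}ds\le2(\int_0^1\delta)^{1/2}$. Hence $D\le2\sqrt\Lambda+\Lambda$, and

$$D^2+(1+D)\Lambda\le C\lambda q_0.\tag{4.1}$$

**Step 1: Construct nested invariant sets.** Let $G=C_0(4+2K_0)$, and let $\mathcal B_1$ be the closed ball of radius $C_1GD$ in $C_b$. By (2.2) and (4.1), $|g^Z|\le G$ if $Z\in\mathcal B_1$ or $\|Z\|_\infty\le K_0$. In both cases $\mathcal TZ\in\mathcal B_1$. So the sets $\mathcal B_{n+1}:=\mathcal T\mathcal B_n$ decrease, and $Z^n\in\mathcal B_n$.

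Let $\mathcal D_n$ be the convex hull of $\{\beta^Z:Z\in\mathcal B_n\}$. With suprema over $Z,Z'\in\mathcal B_n$ and $\beta\in\mathcal D_n$, and with $\mathsf e=|Z'-Z|/\lambda$, define

$$M_n:=\sup\|\mathsf e\|_\infty,\qquad N_n(L):=\sup\|\mathsf e\|_{L,\beta},\qquad S_n:=q_0M_n+\frac1\lambda\int_0^\infty\delta(u)(1\wedge N_n(u))\,du.$$

In Steps 2 and 3, fix $Z,Z'\in\mathcal B_n$ and write $P,g$ and $P',g'$ for the associated objects. By (2.3), (3.3) and (4.1),

$$\|P'_{t,s}g'_{y,s}-P_{t,s}g_{y,s}\|_\infty\le h_n(s-t),\qquad \int_0^\infty\delta h_n\le C\lambda S_n,\tag{4.2}$$

where $h_n(u):=C(1+D)M_n+C(1\wedge N_n(u))$ is nondecreasing. For $u=s-t\le2$ and any drift, $\|X_s-x\|_{L^6}\le C\sqrt u$ under $\mathbb P_{t,x}$. So (2.3) also gives

$$\|(g'_{x,s}-g_{x,s})(X_s)\|_{L^{3/2}}\le C(D+\sqrt u)\|\mathsf e(s,X_s)\|_{L^2}.\tag{4.3}$$

**Step 2: Show that**

$$M_{n+1}\le CS_n.\tag{4.4}$$

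We estimate $\nabla(P'_{t,s}g'_{y,s}-P_{t,s}g_{y,s})(x)$ at $y=x$, using (3.6) and Proposition 3.4(i). For $u\le2$, (4.3) gives the bound $C(Du^{-1/2}+1)M_n$. For $u>2$, use the terminal time $t+1$ and the families $P_{t+1,s}g_{y,s}$ and $P'_{t+1,s}g'_{y,s}$. By (4.2), the bound is then $Ch_n(u)$. Integrating against $\delta(u)$ proves (4.4).

**Step 3: Show that there is $c=c(d,C_0)\in(0,1]$ such that**

$$N_{n+1}(L)\le C\big(q_0N_n(L)+\nu(L)S_n\big)\qquad\text{if }L\ge1\text{ and }N_n(L)\le4c.\tag{4.5}$$

Fix a window $[t_0,t_0+L]$ and put $T=t_0+3L$. We apply (3.6) in two ways. For $s\le T$, use the terminal time $s$ and the families $g_{y,s},g'_{y,s}$. For $s>T$, use the terminal time $T$ and the families $P_{T,s}g_{y,s},P'_{T,s}g'_{y,s}$. Call the resulting functions $w^{\theta,s}_y$. On the window,

$$\mathcal TZ'-\mathcal TZ=\int_0^1\Delta^\theta d\theta,\qquad \Delta^\theta(t,x):=\int_t^\infty\delta(s-t)\,\nabla w^{\theta,s}_y(t,x)\big|_{y=x}\,ds.$$

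By (3.1), $\Delta^\theta$ is bounded. Extend it by zero outside the window.

Start the process with drift $\beta^\theta\in\mathcal D_n$ at any point and at any time $t_1$ in the window. Put

$$\phi(t,s)=\|\nabla w^{\theta,s}_{X_t}(t,X_t)\|_{L^2},\qquad \varepsilon(l)=\|\mathsf e(l,X_l)\|_{L^2}\,1_{[t_1,T]}(l).$$

By (3.4), $\int\varepsilon^2\le3N_n(L)^2$. By Minkowski's inequality, it suffices to bound the $L^2(t_1,t_0+L)$ norm of $t\mapsto\int_t^\infty\delta(s-t)\phi(t,s)\,ds$. We split it into three parts.

*Lags $u=s-t\le2$.* Proposition 3.4(i) and (4.3) give

$$\phi(t,t+u)\le C(Du^{-1/2}+1)\,\varepsilon(t+u)+C\int_0^u\frac{\varepsilon(t+v)}{\sqrt{v(u-v)}}\,dv.$$

This part has norm at most $C(D^2+\Lambda)N_n(L)$.

*Lags $s-t\in(\ell,2\ell]$ with $s\le T$, for $\ell=2,4,8,\dots$.* Apply Cauchy–Schwarz in $s$, and then Proposition 3.4(ii) from time $(s-2\ell)\vee t_1$. The squared norm is at most

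$$C\ell\,\delta(\ell)^2\nu(2\ell)^2\int\Big[(1+D)^2\varepsilon(s)^2+\int_{s-2\ell}^s\varepsilon^2\Big]ds\le C\big[(1+D)\,\ell\,\delta(\ell)\,\nu(2\ell)\,N_n(L)\big]^2.$$

Since $\ell\delta(\ell)\nu(2\ell)\le C\int_{\ell/2}^\ell\delta\nu$, these norms sum to at most $C(1+D)\Lambda N_n(L)$.

*Times $s>T$.* Here $t\le T-2$ and $\delta(s-t)\le\delta(s-T+2L)$. By Proposition 3.4(ii) and (4.2), this part has norm at most

$$C\nu(3L)\int_0^\infty\delta(u+2L)\,[h_n(u)+N_n(L)]\,du\le C\nu(L)\lambda S_n+C\Lambda N_n(L).$$

We used $\nu(3L)\bar\delta(2L)\le C\Lambda$.

Together with (4.1), these bounds give

$$\|\Delta^\theta\|_{L,\beta^\theta}\le C\lambda\big(q_0N_n(L)+\nu(L)S_n\big).$$

The difference of two elements of $\mathcal D_n$ is a convex combination of differences $\beta^{Z'}-\beta^Z$. So $\|\beta-\beta^\theta\|_{L,\beta^\theta}\le CN_n(L)\le c_1$ for all $\beta\in\mathcal D_n$, provided $c$ is small. Lemma 3.3 transfers the bound to every $\beta\in\mathcal D_{n+1}\subset\mathcal D_n$. Integrating over $\theta$ and varying $t_0$ proves (4.5).

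**Step 4: Solve the recursion.** For $\epsilon\in(0,1]$ put $\hat\omega(\epsilon)=\epsilon+\omega(\epsilon)/\Lambda$. Consider the statement

$$M_n\le c\,\hat\omega(\epsilon),\qquad N_n(L)\le c\big(\epsilon\sqrt L+\nu(L)\hat\omega(\epsilon)\big)\quad\text{for all }L>0.\tag{4.6}$$

By (4.4), $M_{n+1}\le Cq_0(M_n+1)$, so $M_{n_0}\le c$ for some $n_0$. As $N_n(L)\le M_n\sqrt L$, statement (4.6) holds for $(n_0,1)$. We show that it passes from $(n,\epsilon)$ to $(n+1,q\epsilon)$.

First, (4.6) gives $\int\delta(1\wedge N_n)\le\omega(\epsilon)+\Lambda\hat\omega(\epsilon)$. Hence

$$S_n\le3q_0\hat\omega(\epsilon),\qquad M_{n+1}\le Cq_0\hat\omega(\epsilon).\tag{4.7}$$

Next, put $L_*=\epsilon^{-2}$. Since $\nu(s)$ is nondecreasing and $\nu(s)/\sqrt s$ is decreasing, $\nu(L_*)(1\wedge\epsilon\sqrt s)\le\nu(s)$ for all $s$. Therefore $\nu(L_*)\hat\omega(\epsilon)\le\nu(1)+1\le3$, and $N_n(L)\le4c$ for $L\le L_*$. Using (4.5) for $L\ge1$ and (4.7) for $L<1$, we get

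$$N_{n+1}(L)\le Cq_0\big(\epsilon\sqrt L+\nu(L)\hat\omega(\epsilon)\big),\qquad L\le L_*.$$

In particular $N_{n+1}(L_*)\le Cq_0$. By (3.4), $N_{n+1}(L)\le Cq_0\epsilon\sqrt L$ for $L>L_*$. Since $q\hat\omega(\epsilon)\le\hat\omega(q\epsilon)$, the induction closes once $C_*\ge C/c$.

**Step 5: Conclude.** We have proved (4.6) with $\epsilon=q^{n-n_0}$. By concavity of $\omega$, this gives $M_n+S_n\le C'\omega(q^n)\to0$. The closures of the sets $\mathcal B_n$ therefore meet in a single point $Z^*$, and $Z^n\to Z^*$.

By Lemma 3.2, $Z^*$ is a fixed point and $\pi^{Z^*}$ is an equilibrium. Thus $Z^*\in\mathcal B_n$ for all $n$. It follows that $\|Z^n-Z^*\|_\infty\le\lambda M_n$, and (4.2) gives $\|V^{n+1}-V^{Z^*}\|_\infty\le C\lambda S_n$. The policy bound follows because $\Gamma$ is Lipschitz in $z$ on bounded sets. For uniqueness, start the PIA at any fixed point of norm at most $K_0$. ∎

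## 5 A Matching Lower Bound

**Theorem 5.1.** There is a model with $d=3$, $\sigma=I_3$ and $\mathbb A=[-1,1]^2$ such that, for every discount function and every $\lambda>0$, we have $\mathcal T0=0$ and the uniform policy $\pi^*$ is an equilibrium. Put

$$\kappa:=\frac1{3\lambda}\int_0^\infty\delta(s)e^{-s/2}ds,$$

and start the PIA at the constant $Z^0=(z_0,0,0)$.

(i) If $\kappa<1$, then $\|\pi^n-\pi^*\|_\infty\asymp\omega(\kappa^n)$ for every sufficiently small $z_0>0$. The lower bound holds at the single point $(t,x)=(0,0)$.

(ii) If $\kappa>1$, there is $z_0\in(0,2)$ for which the policies do not converge.

### 5.1 Proof of Theorem 5.1

Constants may now depend on $\delta$ and $\lambda$, but not on $n$ or $z_0$. The density on $[-1,1]$ proportional to $e^{va}$ has mean $\mathsf m(v)=\coth v-1/v$. Let $\mathsf k(v)$ be its relative entropy with respect to the uniform density. Then

$$\mathsf m(v)=\frac v3+O(v^3),\qquad 0<\mathsf m'\le\frac13,\qquad 0\le\mathsf k(v)\le\min\Big\{\frac{v^2}6,\ \ln(1+2|v|)\Big\}.\tag{5.1}$$

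The bounds on $\mathsf k$ hold because $\mathsf k'=v\mathsf m'$ and the density ratio is at most $1+2|v|$.

**Step 1: The model.** Take smooth $\chi_0,\chi_1$ with values in $[0,1]$. Require $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$. Require $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$. Let $\varphi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Set

$$\begin{aligned}b(t,x,a)&=\big(a_1,\ \tanh x_2+\chi_0(t)a_2,\ \chi_1(t)a_1\big),\\ r(y,s,x,a)&=-a_1\sin(x_1-y_1)+(\tanh x_2-\tanh y_2)\,\varphi(x_3-y_3).\end{aligned}$$

Assumption 1 holds, and $r$ vanishes when $y=x$. The first coordinate sustains a drift error and the third accumulates it. The second records an early choice permanently: $\tanh X^2_s$ is a martingale after time $1$, because $\frac12\tanh''+\tanh\cdot\tanh'=0$.

**Step 2: Compute the iterates.** We show by induction that $Z_1^n$ is a constant $z_n$, that $Z_2^n$ depends only on $(t,x_2)$, and that $Z_3^n=0$ for $t\ge1$.

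Assume this for $n$, so that $\chi_1Z_3^n=0$. Under $\pi^{n+1}$ the two actions are independent, with means $m_n:=\mathsf m(z_n/\lambda)$ and $\mathsf m(\chi_0Z^n_2/\lambda)$. The three coordinates of $X$ are therefore independent. Only the first term of $r$ contributes to $Z_1^{n+1}$, and it gives

$$z_{n+1}=-F(z_n),\qquad F(z):=\mathsf m(z/\lambda)\int_0^\infty\delta(s)e^{-s/2}\cos(\mathsf m(z/\lambda)s)\,ds.$$

For $t\ge1$ we have $\mathbb E_{t,x}\tanh X_s^2=\tanh x_2$, so $Z_3^{n+1}=0$ there.

Since $\mathbb E\varphi(v+W_u)=\varphi(v/\sqrt{1+u})$, put

$$\Omega_n(t):=\int_t^\infty\delta(s-t)\,\varphi\Big(\frac{m_n\int_t^s\chi_1}{\sqrt{1+s-t}}\Big)ds.$$

The integrand vanishes for $s\le1$. For $t\ge1$ we get $Z_2^{n+1}=\Omega_n(t)\tanh'x_2$. For $t<1$, with $P$ the transition operators of $X^2$,

$$Z_2^{n+1}=\Omega_n(t)\,\nabla P_{t,1}\tanh-\lambda\int_t^1\delta(s-t)\,\nabla P_{t,s}\big[\mathsf k(\chi_0(s)Z_2^n(s,\cdot)/\lambda)\big]ds.$$

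This completes the induction. Put $e_n=\|Z_2^n\|_\infty$. Compare $P$ with the operators for the drift $\tanh$, which fix the function $\tanh$. By (3.1), (3.2) and (5.1),

$$|Z_2^{n+1}(t,x_2)-\Omega_n(t)\tanh'x_2|\le C(|\Omega_n(t)|+e_n)\,e_n.\tag{5.2}$$

If $Z=0$, then $\tanh X^2$ is a martingale at all times, and the same formulas give $\mathcal T0=0$. By Lemma 3.2, $\pi^*$ is an equilibrium.

**Step 3: Prove (ii).** The function $F$ is odd, with $F'(0)=\kappa$ and $|F|<2$. If $\kappa>1$, it has a fixed point $z_0\in(0,2)$. Then $m_n=(-1)^nm_0$ with $m_0\ne0$.

**Step 4: Prove (i).** Since $F(z)=\kappa z(1+O(z^2))$, we have $|z_n|\asymp|m_n|\asymp z_0\kappa^n$, uniformly for small $z_0$. Put $\omega_n=\omega(|m_n|)$. Then $\omega_n\le C\omega_{n+1}$, and $\sup_n\omega_n\to0$ as $z_0\to0$.

The bound $|\varphi(v)|\le1\wedge|v|$ gives $|\Omega_n(t)|\le\omega_n$. For $s\ge3$ we have $\int_0^s\chi_1\ge s/3$, so

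$$|\Omega_n(0)|\ge c\int_3^\infty\delta(s)(1\wedge|m_n|\sqrt s)\,ds\ge c'\omega_n.\tag{5.3}$$

The last step holds because the integral over $[0,3]$ is at most a constant times the integral over $[3,4]$.

Now $e_0=0$. For small $z_0$, induction in (5.2) gives $e_{n+1}\le\omega_n+C\omega_n^2\le2\omega_n$. Then (5.2) and (5.3) give $|Z_2^{n+1}(0,0)|\ge c'\omega_n/2$. Since $\chi_0(0)=1$ and $\kappa^n\le C\omega(\kappa^n)$, we conclude for fixed $z_0$ that

$$\|\pi^{n+1}-\pi^*\|_\infty\asymp|z_n|+\|\chi_0Z_2^n\|_\infty\asymp\omega(\kappa^n).\qquad∎$$

### 5.2 Discussions

Write $\delta_\rho(s)=\delta(\rho s)$, so that large $\rho$ means strong discounting. We can now identify the shapes $\delta$ for which the exponential convergence of policies in [8, Proposition 4.8] survives.

**Corollary 5.2.** For any discount function $\delta$ and any $\lambda>0$, the following are equivalent.

(a) For every model and every $K_0$, there is $\rho_0$ such that, under $\delta_\rho$ with $\rho\ge\rho_0$, the policies converge uniformly at an exponential rate whenever $\|Z^0\|_\infty\le K_0$.

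(b) $\int_0^\infty s^\eta\delta(s)\,ds<\infty$ for some $\eta>0$.

*Proof.* Assume (b), with $\eta\le1/2$. For $\rho\ge1$ we have $\Lambda(\delta_\rho)\le\Lambda(\delta)/\rho$, and $1\wedge\epsilon\sqrt s\le\epsilon^{2\eta}s^\eta$. Theorem 4.1 gives (a).

Conversely, take $\rho\ge\rho_0$ so large that $\kappa<1$. By (a) and Theorem 5.1, $\bar\delta_\rho(\kappa^{-2n})\le\omega(\kappa^n)$ decays exponentially in $n$. So $\bar\delta$ decays polynomially, which gives (b). ∎

**Remark 5.3 (The discounting threshold).** Let $\Lambda(\delta)<\infty$ and $\rho\ge1$. Under $\delta_\rho$, both $q$ and $\kappa$ have order $1/(\lambda\rho)$. Thus convergence holds when $\lambda\rho$ is large and can fail when it is small. The worst-case threshold $\rho_0$, left unspecified in [8], has exact order $1/\lambda$ as $\lambda\downarrow0$.

**Remark 5.4 (Comparison with [8]).** By (5.3), $\|\mathcal TZ^0-\mathcal T0\|_\infty\ge c\,\omega(z_0)$ for small $z_0$. If $\int\sqrt s\,\delta(s)\,ds=\infty$, then $\omega(z_0)/z_0\to\infty$. For hyperbolic discounting with $1<\gamma\le3/2$, the map $\mathcal T$ is thus not Lipschitz at the equilibrium at any temperature. Its iterates nevertheless converge exponentially when the temperature is high.

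## 6 Failure of Convergence at Every Temperature

The following condition is unchanged when $\delta$ is replaced by $\delta_\rho$:

$$\lim_{L\to\infty}\sqrt{\ln L}\;\bar\delta(L)=\infty.\tag{6.1}$$

**Theorem 6.1.** There are two models with $d=2$, $\sigma=I_2$ and $\mathbb A=[-1,1]$, differing only in the sign of $r$, with the following properties for every discount function satisfying (6.1) and every $\lambda>0$.

(i) In the first, there is $Z^0$ with $\|Z^0\|_\infty\le1$ such that $\pi^n(t,x)$ fails to converge, even weakly, for all $(t,x)$ in a nonempty open set.

(ii) The second has at least two equilibria.

In these models each self wants to oppose, or to follow, the majority of her remote successors. The idea of sustaining a weak bias by majorities over very long blocks comes from the construction of non-unique $g$-measures by Bramson and Kalikow [3]; see also [2].

### 6.1 Proof of Theorem 6.1

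**Step 1: The models.** Choose smooth functions as follows.

- $R$ is nondecreasing, equals $1$ on $[0,3]$, and satisfies $R(4t)=4R(t)$ for $t\ge1$. Thus $R=4^j$ on $[4^j,3\cdot4^j]$, and $R',R''$ are bounded.
- $\psi$ has compact support, and $\psi(v)=v$ on $[-2,2]$.
- $\eta$ takes values in $[0,1]$, is supported in $[1,2]$, and equals $1$ on $[5/4,7/4]$.
- $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[0,\infty)$.

Put $s_j=16^{j+1}$ and

$$\Theta(s,x)=\psi\Big(\frac{x_1}{R(s)}\Big),\quad U(s,x)=\sqrt{R(s)}\,\psi\Big(\frac{x_2}{R(s)}\Big),\quad \chi(t,x)=\sum_{j\ge1}\eta(4^{-j}t)\,\eta(4^{-j}x_1).$$

For a sign $\varsigma\in\{-1,1\}$, define

$$\begin{aligned}b(t,x,a)&=R'(t)\big(\psi(x_1/R(t)),\ \tfrac12\psi(x_2/R(t))\big)+a\,\chi(t,x)\,(1,1),\\ r(y,s,x)&=\varsigma\sum_{j\ge1}\eta(4^{-j}y_1)\,\vartheta(s-s_j)\,\sin\big(2^j\Theta(s,x)-2^{-j}y_1\big)\tanh\big(U(s,x)-2^{-j}y_2\big).\end{aligned}$$

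In each sum the terms have disjoint supports. Derivatives of positive order of $\Theta$ are $O(1/R)$, and those of $U$ are $O(R^{-1/2})$. Also $R\ge4^j$ wherever the $j$th term of $r$ is nonzero. So Assumption 1 holds, and $|r|\le1$.

The variable $\Theta$ keeps a permanent trace of each generation's action. The variable $U$ tallies the actions, with equal weight for each generation.

For $Z\in C_b$ write $z=Z_1+Z_2$. The mean action under $\pi^Z$ is $\mathsf m(\chi z/\lambda)$. The controlled part of the drift is $\epsilon\,(1,1)$, where $\epsilon:=\chi\,\mathsf m(\chi z/\lambda)$.

**Step 2: Two sets of policies.** Put $\mu_j=\bar\delta(s_j)$. Then $\mu_j\downarrow0$, and $\sqrt j\,\mu_j\to\infty$ by (6.1). Let

$$Q_j=\{(t,x):t,x_1\in[4^j,2\cdot4^j]\},\qquad G_j=\big\{(t,x)\in Q_j:\ |4^{-j}x_1-\tfrac32|\le\tfrac14-\tfrac1j,\ |x_2|\le3^j\big\}.$$

By (5.1), $|g^Z|\le1+\lambda\ln(1+4\|Z\|_\infty/\lambda)$. Lemma 3.2 therefore gives a closed ball, of radius $K\ge1$, that $\mathcal T$ maps into itself. Let $\mathcal K_\pm$ consist of those $Z$ in this ball such that, for all $j\ge j_0$,

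$$|z|\le2\cdot2^{-j}\mu_j\ \text{ on }Q_j,\qquad \pm z\ge\tfrac18\,2^{-j}\mu_j\ \text{ on }G_j.\tag{6.2}$$

These sets are disjoint, convex, and closed under locally uniform convergence. For large $j_0$ they contain $\pm(\zeta(t),0)$, where $\zeta$ is smooth, $|\zeta|\le1$, and $\zeta=2^{-j}\mu_j$ on $[4^j,2\cdot4^j]$ for $j\ge j_0$. We shall prove that, for large $j_0$,

$$\mathcal T\mathcal K_\pm\subset\mathcal K_{\pm\varsigma}.\tag{6.3}$$

Fix $Z\in\mathcal K_\pm$ and $j\ge j_0$, and let $z'$ be the sum of the components of $\mathcal TZ$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$. They may depend on $\delta$ and $\lambda$, but are uniform in $Z$, $j_0$ and the points considered.

**Step 3: Verify the upper bound in (6.2).** Fix $(t,y)\in Q_j$. Put $t'=3\cdot4^j$ and $h=t'-t\in[4^j,2\cdot4^j]$. Only the $j$th term of $r(y,\cdot,\cdot)$ is present, and it vanishes up to time $t'$. Define

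$$F(x):=\int_{t'}^\infty\delta(s-t)\,\mathbb E_{t',x}\,r(y,s,X_s)\,ds.$$

Monotonicity and integrability give $\delta(s)=O(1/s)$. Hence

$$\mu_j\le\int_{t'}^\infty\delta(s-t)\vartheta(s-s_j)\,ds\le\mu_j+O(4^{-j})=(1+o(1))\mu_j,\tag{6.4}$$

and $\|F\|_\infty\le(1+o(1))\mu_j$.

After time $t$, the entropy cost $\lambda\mathsf k(\chi z/\lambda)$ is $O(4^{-j})$ by (5.1) and (6.2). By (3.1), it contributes $O(4^{-j})=o(2^{-j}\mu_j)$ to $z'(t,y)$.

On $[t,t']$ we have $R'=0$, so the whole drift is $O(2^{-j}\mu_j)$. Rescale space by $2^j$ and time by $4^j$. The interval then has length in $[1,2]$, and the drift becomes $O(\mu_j)$. Comparison with Brownian motion through (3.1) and (3.2) gives

$$z'(t,y)=h^{-1/2}\,\mathbb E\big[F(y+\sqrt h\,\xi)(\xi_1+\xi_2)\big]+o(2^{-j}\mu_j),\tag{6.5}$$

where $\xi$ is a standard Gaussian vector. As $\mathbb E|\xi_1+\xi_2|\le\sqrt2$, we get $|z'|\le2\cdot2^{-j}\mu_j$ for large $j$.

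**Step 4: Follow the later generations.** Now let $(t,y)\in G_j$, and start $X$ at $(t',x)$ with $|x-y|\le\sqrt j\,2^j$. Write $\Theta_s=\Theta(s,X_s)$ and $U_s=U(s,X_s)$. As long as $|X^1|,|X^2|\le2R$, Itô's formula gives

$$d\Theta_s=R^{-1}(\epsilon\,ds+dW^1_s),\qquad dU_s=R^{-1/2}(\epsilon\,ds+dW^2_s).\tag{6.6}$$

By the definition of $R$ and by (6.2), for $k\ge j$,

$$\int_{t'}^\infty R^{-2}\le2\cdot4^{-j},\quad \int_{t'}^{4^{k+1}}R^{-1}\le3k,\quad \int_{t'}^\infty\frac{|\epsilon|}R=O(2^{-j}\mu_j),\quad \int_{t'}^{4^{k+1}}\frac{|\epsilon|}{\sqrt R}=O(k).$$

Let $E$ be the event on which

$$\sup_{s\ge t'}\Big|\int_{t'}^s\frac{dW^1}R\Big|\le j2^{-j},\qquad \sup_{t'\le s\le4^{k+1}}\Big|\int_{t'}^s\frac{dW^2}{\sqrt R}\Big|\le k^2\ \text{ for all }k\ge j.$$

By Doob's inequality, $\mathbb P(E^c)=O(j^{-2})$. On $E$, for large $j$ and while (6.6) applies,

$$|\Theta_s-4^{-j}y_1|\le3j2^{-j},\qquad |U_s|\le(3/2)^j+3k^2\ \text{ for }s\le4^{k+1}.$$

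These bounds keep $|X^1|$ and $|X^2|$ strictly below $2R$. So on $E$, (6.6) holds for all time.

For large $j$ and all $k>j$, we have $3j2^{-j}\le1/j-1/k$ and $(3/2)^j+3k^2\le(3/2)^k$. Thus on $E$ the path lies in $G_k$ throughout $[4^k,2\cdot4^k]$, for every $k>j$. By (6.2), $\pm\epsilon\ge0$ along the path. Moreover, $\pm\epsilon\ge c2^{-k}\mu_k$ during $[\frac54 4^k,\frac74 4^k]$.

Take $s\ge s_j-1$ and define $J$ by $4^J\le s<4^{J+1}$, so that $J\ge2j+1$. On $E$,

$$\pm\int_{t'}^s\frac{\epsilon}{\sqrt R}\ge\frac c2\sum_{j<k<J}\mu_k\ge c'J\mu_J.$$

The noise in $U_s$ has variance at most $3J$, and $|U_{t'}-2^{-j}y_2|\le\sqrt J$. Since $\sqrt J\mu_J\to\infty$, the drift dominates both. Therefore

$$\tanh(U_s-2^{-j}y_2)\to\pm1\quad\text{in probability, uniformly in }s\ge s_j-1.$$

**Step 5: Verify the lower bound in (6.2).** On $E$,

$$2^j\Theta_s-2^{-j}y_1=2^{-j}(x_1-y_1)+2^j\int_{t'}^sR^{-1}dW^1+O(\mu_j).$$

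The middle term is a centered Gaussian whose variance $v(s)\le2$ does not depend on $x$. Combining this with Step 4,

$$\mathbb E_{t',x}\,r(y,s,X_s)=\pm\varsigma\,\vartheta(s-s_j)\big[e^{-v(s)/2}\sin(2^{-j}(x_1-y_1))+o(1)\big].$$

By (6.4), there is $\mu\in[\mu_j/e,\,2\mu_j]$, independent of $x$, such that

$$F(x)=\pm\varsigma\mu\sin(2^{-j}(x_1-y_1))+o(\mu_j)\qquad\text{for }|x-y|\le\sqrt j\,2^j.$$

The remaining values of $x$ contribute $o(2^{-j}\mu_j)$ to (6.5). Computing the Gaussian integral gives

$$\pm\varsigma z'(t,y)=2^{-j}\mu\,e^{-4^{-j}h/2}+o(2^{-j}\mu_j)\ge(e^{-2}-o(1))\,2^{-j}\mu_j.$$

Since $e^{-2}>1/8$, this proves (6.3).

**Step 6: Conclude.** Let $\varsigma=-1$ and $Z^0=(\zeta,0)$. The iterates alternate between $\mathcal K_+$ and $\mathcal K_-$. At each point of $G_{j_0}$ where $\chi>0$, the mean action alternates in sign and stays bounded away from zero. This proves (i).

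Let $\varsigma=1$. By Lemma 3.2 and the Arzelà–Ascoli theorem, $\mathcal T$ maps each of $\mathcal K_\pm$ continuously into a compact subset of itself, for locally uniform convergence. The Schauder–Tychonoff theorem gives a fixed point in each set. The two resulting equilibria have mean actions of opposite signs at the points just mentioned. This proves (ii). ∎

### 6.2 Discussions

For $\delta(s)$ of order $s^{-1}(\ln s)^{-p}$, Theorem 4.1 applies at high temperature when $p>3/2$, and Theorem 6.1 applies when $1<p<3/2$. So the power $1/2$ of the logarithm in $\nu$ cannot be lowered. If $r$ does not depend on $y$, Theorem 4.1 applies for every $p>1$. The failure at high temperature thus requires both a heavy tail and dependence on the initial state.

**Remark 6.2 (Scope).** We do not settle the borderline case $p=3/2$. Our examples use time-dependent coefficients and rewards depending on the initial state, both of which [8] allows. We do not know whether the rate in Theorem 4.1 is sharp when discounting is the only source of time inconsistency. Finally, Theorem 4.1 controls values, diagonal gradients and policies, whereas [8] also controls time derivatives and second derivatives under its stronger assumption on $\delta$.
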